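\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{Odd Chains Only: Volterra-Style Strict CLFs\\ under Two-Sided Harvesting Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strict control Lyapunov functions (CLFs) for predator--prey dynamics have recently been built by adding copies of Volterra's function $\Psi(s)=s-1-\ln s$, evaluated at populations and their ratios. The accompanying feedbacks are unbounded. We ask how much of this construction survives when the removal rate of the top predator has a positive floor and a finite ceiling, on either side of its equilibrium value.

For Lotka--Volterra food chains without self-limitation, the answer depends only on parity. Consider all finite positive combinations of $\Psi$ evaluated at posynomials of the populations. With an even number of species, and in particular for the predator--prey benchmark, none of them is a global strict CLF, however wide the input range. With an odd number of species, one of them is, however narrow the range. For three species with unit coefficients, seven terms with monomial arguments suffice.
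\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ur} starting point is Krstic's note \cite{K1}, which replaces the Matrosov strictification of \cite{MK} by short formulas such as $\Psi(1/X)+\Psi(Y/X)$, where $X$ is the prey and $Y$ the predator. The sequel \cite{K2} uses this CLF for inverse optimal design and points to food chains as a possible generalization.

The feedbacks for which \cite{K1} certifies strictness are all unbounded. An actual harvest has a finite capacity, and an actual predator dies at a positive rate even when left alone. The removal rate therefore lies between two positive numbers. These limits do not prevent global stabilization, so strict CLFs still exist. Can one of them be of Volterra's style?

Strictifications under LaSalle conditions are available for Lotka--Volterra models \cite{MM} and for Hamiltonian chains damped at one end \cite{DLS}, but they do not stay within such a class. In the negative direction, the closest results we know are the stable polynomial systems with no polynomial \cite{AKP} or rational \cite{AE} Lyapunov function. Their mechanism is an exponentially large transient. A similar effect rules out ratios in Section~\ref{sec-even}, although there the class contains logarithms and the feedback is free to choose.

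{\bf What is {\em proved} here?} We work with {\em Volterra sums}, defined in \eqref{sum}. They include every CLF in \cite{K1}, and the number of terms and the real exponents are unrestricted. The plant is a Lotka--Volterra chain without self-limitation, harvested at the top.
\begin{enumerate}
\item For an even number of species, no Volterra sum decreases strictly under any feedback that has a positive floor and grows sublinearly (Theorem~\ref{thm-even}). For the two-species benchmark, neither restriction can be dropped.
\item For an odd number of species and any $\delta\in(0,1)$, some Volterra sum is a strict CLF with the removal rate kept within a fraction $\delta$ of its equilibrium value (Theorem~\ref{thm-odd}). The arguments of $\Psi$ in this construction are sums of monomials.
\item For three species with unit coefficients, single monomials are enough (Theorem~\ref{thm-three}). So, already for functions of exactly the form used in \cite{K1}, adding a third species removes the obstruction and adding a fourth brings it back.
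\end{enumerate}

\underline{Organization.} Section~\ref{sec-form} sets up the model and the function class. Sections~\ref{sec-even} and~\ref{sec-odd} treat even and odd chains. Section~\ref{sec-bonus} gives the three-species formula.

\section{Problem Formulation}\label{sec-form}

For $n\ge2$ and $X\in(0,\infty)^n$, consider
\begin{subequations}\label{chain}
\begin{align}
\dot X_i&=\big[\alpha_i(X_{i-1}-1)-\beta_i(X_{i+1}-1)\big]X_i,\qquad 1\le i<n,\\
\dot X_n&=(X_{n-1}-U)X_n,
\end{align}
\end{subequations}
where $X_0\equiv1$, $\beta_i>0$, and the mortalities $m_i=\alpha_i-\beta_i$, $1<i<n$, are nonnegative. Set $\alpha_n=m_n=1$. This is the general Lotka--Volterra chain without self-limitation, with a positive equilibrium scaled to $X=\one=(1,\dots,1)$, $U=1$. The input $U$ is the top predator's total removal rate. For $n=2$ and $\beta_1=1$ we get the benchmark of \cite{K1},
\begin{equation}\label{pp}
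\dot X=(1-Y)X,\qquad \dot Y=(X-U)Y.
\end{equation}

Let $f_i(X)$ be the value of $\dot X_i/X_i$ at $U=1$. With $D_i=X_i\,\partial/\partial X_i$, $D=(D_1,\dots,D_n)$, and $L=\sum_if_iD_i$, we have
\begin{equation}\label{Vdot}
\dot V=LV-(U-1)D_nV.
\end{equation}
A smooth, proper function $V$ on $(0,\infty)^n$, positive definite at $\one$, is a {\em strict CLF on an interval $I$} if at every $X\neq\one$ some $U\in I$ makes \eqref{Vdot} negative.

With $w_n=1$ and $w_i\beta_i=w_{i+1}\alpha_{i+1}$, the classical function \cite{V}
\begin{equation}
H=\sum_{i=1}^n w_i\Psi(X_i),\qquad \Psi(s)=s-1-\ln s,
\end{equation}
satisfies $LH=0$. The damping feedback \cite{JQ} $U=1+\delta\tanh(X_n-1)$ makes $\dot H\le0$, and $X_n\equiv1$ forces $X\equiv\one$. Hence every chain is globally stabilizable within an arbitrarily narrow input range.

A {\em posynomial} is a finite sum, with positive coefficients, of monomials $X^a=X_1^{a_1}\cdots X_n^{a_n}$, $a\in\mathbb R^n$. It is {\em normalized} if it equals $1$ at $\one$. A {\em Volterra sum} is a finite sum
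\begin{equation}\label{sum}
V=\sum_k c_k\Psi(g_k),\qquad c_k>0,\quad g_k\ \text{normalized posynomials}.
\end{equation}
All the CLFs of \cite{K1} have this form with monomial $g_k$. This includes the term denoted there by $\Pi(X)$, which equals $\Psi(X^{1/(1+\varepsilon)})+\varepsilon^{-1}\Psi(X^{-\varepsilon/(1+\varepsilon)})$. The idea of applying $\Psi$ to an affine combination of populations appears in \cite{Ka}.

Theorems~\ref{thm-even} and~\ref{thm-odd} together say that, for $0<\underline U<1<\overline U<\infty$,
\[
\text{\em some Volterra sum is a strict CLF for \eqref{chain} on $[\underline U,\overline U]$ if and only if $n$ is odd.}
\]

\section{No Volterra-Sum CLF for Even Chains}\label{sec-even}

In an even chain, strictness requires a negative exponent, and the input limits forbid one.

\begin{theorem}\label{thm-even}
Let $n$ be even. Let $U(X)$ be any function with $\underline U\le U(X)\le\vartheta(|X|)$, where $\underline U>0$, $\vartheta$ is nondecreasing, and $\vartheta(R)/R\to0$ as $R\to\infty$. Let $V$ be a Volterra sum.
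\begin{enumerate}
\item If some exponent in $V$ is negative, then $\sup_X\dot V=+\infty$.
\item Otherwise, $\dot V\ge0$ on an unbounded ray.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\tau>0$, define $\xi(\tau)$ by $\xi_i=1$ for even $i$ and
\[
\xi_{n-1}=\tau,\qquad \xi_{i-1}-1=\frac{\beta_i}{\alpha_i}(\xi_{i+1}-1)\quad\text{for even } i<n.
\]
Since $\beta_i\le\alpha_i$, every $\xi_i$ lies between $1$ and $\tau$. Moreover, $f_i(\xi)=0$ for all $i<n$.

Write $\sum_kc_kg_k=\sum_{a\in\mathcal A}b_aX^a$ with $b_a>0$. There is no cancellation, so $\mathcal A$ contains all exponent vectors of all the $g_k$. With $F_i=\dot X_i/X_i$,
\begin{equation}\label{split}
\dot V=\sum_{a\in\mathcal A}b_aX^a\langle a,F\rangle-\sum_kc_k\langle D\ln g_k,F\rangle .
\end{equation}
Each $D\ln g_k$ is a convex combination of elements of $\mathcal A$, hence bounded.

Suppose that $\dot V$ is bounded above. Let $X_j\to0$ with the other populations fixed. Then $F$ stays bounded, and so does every term of \eqref{split} except those with $a_j<0$. This gives a test: if $\liminf\langle a,F\rangle>0$ for every $a\in\mathcal A$ with $a_j<0$, then there is no such $a$. We apply it in two ways.

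(i) Let $j<n$, and assume that $a_{j+2}\ge0$ for all $a\in\mathcal A$, with the convention $a_{n+1}=\alpha_{n+1}=0$. Set $X_{j+1}=R$ and $X_i=1$ for $i\ne j,j+1$. Uniformly in $X_j\le1$,
\[
\langle a,F\rangle=(\alpha_{j+2}a_{j+2}-\beta_ja_j)R+o(R).
\]
Fixing a large $R$, the test gives $a_j\ge0$ on $\mathcal A$. Descending from $j=n-1$, we get $a_j\ge0$ for all odd $j$.

(ii) Set $X_i=\xi_i(\underline U/2)$ for $i<n$, and let $X_n\to0$. Then $F_i=0$ for $i\le n-2$, $F_{n-1}\to\beta_{n-1}$, and $F_n\le-\underline U/2$. Since $a_{n-1}\ge0$, the test gives $a_n\ge0$ on $\mathcal A$. Now (i) gives $a_j\ge0$ for all even $j$. This proves the first statement.

For the second, take $X=\xi(\tau)$ with $\tau\ge1$ so large that $\vartheta(\sqrt n\,\tau)\le\tau$. There,
\[
\dot V=(\tau-U)\sum_kc_k(g_k-1)D_n\ln g_k .
\]
All $X_i\ge1$ and all exponents are nonnegative, so $g_k\ge1$ and $D_n\ln g_k\ge0$. Hence $\dot V\ge0$.
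\end{proof}

Both restrictions on $U$ are needed for the benchmark \eqref{pp}.

{\em Floor only.} For $0<k<1$, take $U=1+k(Y-1)>1-k$. The recipe of \cite{K1} gives
\[
V=H+\Psi\Big(\frac{Y}{X^k}\Big)+\frac{\Psi(X^{1-k})}{1-k}+\frac{\Psi(X^{-k})}{k},\qquad
\dot V=-k(Y-1)^2-(X-1)(1-X^{-k}).
\]
Linear growth is thus the exact threshold.

{\em Ceiling only.} For $V=H+\Psi(X/Y)+\Psi(1/Y)$ and $U_0=2Y^2+Y-2$,
\[
4Y\dot V=-(2X-Y-U)^2+\big[U^2-2UU_0+9Y^2-8Y\big].
\]
Let $U$ be $U_0$ clipped to $[0,3]$. The bracket equals $-4(Y-1)^2(Y^2+3Y+1)$ where $U=U_0$. It equals $Y(9Y-8)<0$ where $U_0<0$, and $21-14Y-3Y^2<0$ where $U_0>3$. So $V$ is a strict CLF on $[0,3]$. By Theorem~\ref{thm-even}, any natural mortality of the predator rules out this example and all others in the class.

\section{CLF for Odd Chains}\label{sec-odd}

\begin{theorem}\label{thm-odd}
Let $n\ge3$ be odd. For every $\delta\in(0,1)$ there are a Volterra sum $V\ge H$ and a constant $c>0$ such that the feedback
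\begin{equation}\label{fb}
U=1+\delta\tanh(D_nV)
\end{equation}
gives, along the solutions of \eqref{chain},
\begin{equation}\label{decay}
\dot V\le-c\,\frac{|X-\one|^2}{1+|X|}\qquad\text{on }(0,\infty)^n.
\end{equation}
For a given chain, the number of terms in $V$ is independent of $\delta$, and the exponents are $O(1/\delta)$.
\end{theorem}

The proof follows three lemmas. In this section $Y=X_{n-1}$, $Z=X_n$, and
\[
S=\frac{1+\sum_iw_iX_i}{1+\sum_iw_i},\qquad \Xi=S+\sum_{i<n}X_iX_{i+1},\qquad d=|X-\one|,\qquad \omega=\frac{d^2}{S}.
\]
Positive constants $c,C$ may change from line to line, and $o(\cdot)$ refers to $S\to\infty$. Note that $S\asymp1+|X|$, and that $d\asymp\omega\asymp S$ for large $S$. The function $LS$ is linear and vanishes at $\one$, so $|L\ln S|\le Cd/S\le C$. For $j\ge2$, the tails $S_j=\sum_{i\ge j}w_iX_i$ satisfy
\begin{equation}\label{tail}
LS_j=w_j\alpha_jX_{j-1}X_j-\sum_{i\ge j}w_im_iX_i .
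\end{equation}

\subsection{A Ratio That Tolerates Bounded Inputs}

For odd $i$ and $j$, set $p_n=1$, $p_i\beta_i=p_{i+2}\alpha_{i+2}$, and
\[
P_j=X_1^{p_1}X_3^{p_3}\cdots X_j^{p_j},\qquad P=P_n .
\]
The logarithmic derivatives telescope:
\begin{equation}\label{head}
L\ln P_j=p_j\beta_j(1-X_{j+1})\quad(j<n),\qquad LP=0.
\end{equation}
Here $P$ is Volterra's extra integral for an odd number of species \cite{V}. Since $\dot P=(1-U)P$, no population, however large, can make $P$ collapse. We may therefore divide by $P$. Let $\M=\{X\ge0:P=1\}$. On bounded parts of $\M$, the odd-numbered populations are bounded away from zero.

Call a normalized posynomial {\em admissible} if it has nonnegative exponents and a constant term. For admissible $g$ and $G=\ln g$, we seek the CLF in the form
\begin{equation}\label{ansatz}
V=H+\eta\Big[\Lambda\Psi\big(g/P^{1/\eta}\big)+W\Big].
\end{equation}
As in \cite{K1}, the ratio acts as a backstepping variable. Holding it constant takes $U-1\approx-\eta LG$, and $V$ then changes at about $\eta$ times the rate
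\[
\E[G,W]=(Z-1)LG+LW .
\]

\begin{lemma}\label{lem-ratio}
Let $\Lambda>1$ and let $g$ be admissible. Let $W$ be a linear combination of $1$, the $X_i$, and logarithms of posynomials, with $DW(\one)=0$. Suppose that, for some $A,C,K,c>0$,
\begin{itemize}
\item[(a)] $LG\le C$ everywhere, and $LG=o(\Xi)$;
\item[(b)] $LW\le AZ-c\,\Xi$ for $S\ge K$;
\item[(c)] $\E[G,W]\le-c\,\omega$ on $\{P=1\}$ and on $\{P\le\sqrt S,\ S\ge K\}$.
\end{itemize}
Then there is $\eta_0>0$ such that \eqref{ansatz} and \eqref{fb} give \eqref{decay} whenever $\delta\in(0,1)$ and $0<\eta\le\eta_0\delta$.
\end{lemma}

\begin{proof}
Put $R=g/P^{1/\eta}$, $r=\Lambda(R-1)>-\Lambda$, $s=r-(Z-1)$, and $B=D_nV$. Then
\begin{equation}\label{LB}
LV/\eta=rLG+LW=\E+sLG,\qquad B=-s+\eta(rD_nG+D_nW).
\end{equation}
We first show that, for small $\eta$ and with constants independent of $\eta$,
\begin{equation}\label{key}
LV/\eta\le-c\,\omega+C|s|\,d/S.
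\end{equation}

{\em Case $S\ge K$.} We may enlarge $K$, and it suffices to obtain the bound $-cS+C|s|$.
\begin{itemize}
\item If $r\le0$, then $rLG=o(\Xi)$ and $Z\le1+|s|$, so (b) gives the bound.
\item If $r>0$ and $LG\le-A$, then (b) gives $LV/\eta\le A(1-s)-c\,\Xi$.
\item If $r>0$ and $LG>-A$, then $|LG|\le C$ and $P<g^\eta\le\sqrt S$, so (c) gives the bound.
\end{itemize}

{\em Case $S\le K$.} On bounded sets, $G$ and all $D$-derivatives of $G$ and $W$ are bounded. Also, $\E$ vanishes to second order at $\one$. Hence $|G|,|LG|,|D\E|\le Cd$ and $|\E|\le Cd^2$.

Suppose $|\ln P|\le\rho d$, where $\rho>0$ is small. Replacing $Z$ by $Z/P$ brings $X$ to $\M$, moves it by at most $C\rho d$, and changes $\E$ by at most $C\rho d^2$. For a fixed small $\rho$, (c) thus gives $\E\le-cd^2$, and \eqref{key} follows.

Suppose $|\ln P|>\rho d$. Then $|\ln R|\ge Td$ with $T=\rho/\eta-C$. If $R>1$, then $s\ge(T-1)d$. If $R<1$, then
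\[
-s\ge\Lambda(1-e^{-Td})-\min(1,d)\ge\big[\Lambda(1-e^{-T})-1\big]\min(1,d).
\]
For small $\eta$ we get $|s|\ge cd$ either way. Thus $\E+\omega\le C|s|d$, and \eqref{key} holds again.

Everywhere, $|D_nG|\le C$, $|D_nW|\le Cd$, and $|r|\le|s|+d$. So \eqref{LB} gives $|s|\le2|B|+C\eta d$, and for small $\eta$ we may replace $|s|$ by $|B|$ in \eqref{key}. Use $d/S\le C$ if $|B|\ge1$, and Young's inequality with $(d/S)^2\le C\omega$ if $|B|\le1$. The result is $LV\le\eta(-c\,\omega+CB\tanh B)$. By \eqref{Vdot}, $\dot V\le-c\eta\,\omega$ once $C\eta\le\delta$.
\end{proof}

\subsection{Overpopulated States}

Condition (b) leaves a positive term $AZ$, which $G$ must offset. So $g$ must decay when the top predator holds a sizable share of a large biomass.

\begin{lemma}\label{lem-outer}
Let $A,\theta>0$. For every large integer $N$ there is an admissible $g\asymp S^{N+1}$ that satisfies (a) and
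\[
Z(LG+A)\le\theta S\qquad\text{whenever $P\le\sqrt S$ and $S$ is large enough.}
\]
\end{lemma}

\begin{proof}
Let $j$ run over $-1,1,3,\dots,n-2$. Put $\Gamma_{-1}=S$. For $j\ge1$, let $\Gamma_j=P_j^{1/\bar p_j}$ with $\bar p_j=p_1+p_3+\dots+p_j$, a geometric mean. Then
\begin{equation}\label{gm}
\Gamma_j\le CS,\qquad \Gamma_{j+2}=\Gamma_j^{1-t}X_{j+2}^{t}\quad\text{for some } t=t_j\in(0,1].
\end{equation}
With $S_{n+1}=0$, define
\[
E_j=N^{-2}S+S_{j+3},\qquad T_j=\Gamma_jE_j^N,\qquad g=\sum_jc_jT_j .
\]
By \eqref{tail} and \eqref{head},
\begin{equation}\label{Tj}
L\ln T_j=h_j+Nw_{j+3}\alpha_{j+3}\frac{X_{j+2}X_{j+3}}{E_j}-\gamma_jX_{j+1},\qquad \gamma_j=\frac{p_j\beta_j}{\bar p_j}.
\end{equation}
The second term (inflow) is absent for $j=n-2$, and the third (outflow) is absent for $j=-1$. The remainder is the bounded function
\[
h_j=\gamma_j+\frac N{E_j}\Big(N^{-2}LS-\sum_{i\ge j+3}w_im_iX_i\Big),
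\]
with $\gamma_{-1}$ read as $L\ln S$. For $j<n-2$ we have $Z\le E_j\le CS$. So, with constants independent of $N$,
\begin{equation}\label{hj}
Z(h_j+A)\le(C+A)Z+\frac{CS}N-\frac{cNZ^2}S\le\frac{C'S}{N}.
\end{equation}
Fix $N\ge2C'/\theta$. From now on constants may depend on $N$.

We have $T_j\asymp\Gamma_jS^N$, and \eqref{gm} gives $\Gamma_jX_{j+2}/S\le C\Gamma_{j+2}$. The inflow term in $LT_j$ is therefore at most $CT_{j+2}X_{j+3}$, a constant multiple of the outflow in $LT_{j+2}$. Choose $c_j>0$ with the ratios $c_{j+2}/c_j$ so large that each outflow absorbs the preceding inflow, and normalize $g$. Then $g$ is admissible, $g\asymp S^{N+1}$, and
\begin{equation}\label{avg}
LG\le\sum_j\pi_jh_j\le C,\qquad \pi_j=c_jT_j/g\le C\Gamma_j/S.
\end{equation}
For $j\ge1$, \eqref{gm} gives $\pi_j\le CS^{-t}(1+X_j)$ with $t>0$. By \eqref{Tj}, $-LG\le C+C\sum_{j\ge1}\pi_jX_{j+1}=o(\Xi)$. This proves (a).

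Finally, $P=Z\Gamma_{n-2}^{\bar p_{n-2}}$. On $\{P\le\sqrt S\}$, the product $(Z/S)(\Gamma_{n-2}/S)^{\bar p_{n-2}}$ thus tends to zero. Both factors are bounded, so $Z\pi_{n-2}=o(S)$. Combining this with \eqref{hj} and \eqref{avg} gives $Z(LG+A)\le\theta S/2+o(S)$.
\end{proof}

\subsection{Augmentations That Stay in the Class}

Suppose that, for a positive integer $N$, $S^N=\sum_k\theta_kq_k$ is a convex combination of normalized posynomials. We call
\[
J=\ln S^N-\sum_k\theta_k\ln q_k
\]
a {\em gap} of degree $N$. It is nonnegative and vanishes at $\one$, so $DJ(\one)=0$. For any $R>0$,
\begin{equation}\label{gap}
\Psi(R)+J=\sum_k\theta_k\Psi\big(Rq_k/S^N\big).
\end{equation}
The right side is a Volterra sum whenever $R/S^N$ is a normalized posynomial. Let $\K$ be the convex cone generated by the gaps and the functions $\Psi(X_i)$.

\begin{lemma}\label{lem-gap}
(i) For each $i$ there is $J_i\in\K$ such that $LJ_i=-f_i+O(1)$ and $J_i+\ln X_i-2\ln S$ is smooth and bounded on $[0,\infty)^n$.

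(ii) Let $\varphi$ be smooth and compactly supported on $[0,\infty)^n$, with $D\varphi(\one)=0$. For every $\epsilon>0$ there is $J\in\K$ with $|LJ-L\varphi|\le\epsilon\,\omega$ everywhere.
\end{lemma}

\begin{proof}
Every monomial with nonnegative integer exponents and degree at most $N$ occurs in $S^N$ with a positive coefficient.

(i) For small $\theta$, we can thus write $S^2=\theta X_i+(1-\theta)q$ with $q$ a normalized posynomial. The gap, divided by $\theta$, is
\[
J_i=-\ln X_i+2\ln S-\frac{1-\theta}{\theta}\ln\frac{1-\theta X_i/S^2}{1-\theta}.
\]
The functions $X_i/S^2$, $L(X_i/S^2)$, and $L\ln S$ are bounded, which gives the claim.

(ii) The coordinates $\sigma=X/S$ map $[0,\infty)^n$ onto a simplex with one facet removed, and fix $\one$. They satisfy $|\sigma-\one|\le Cd/S$ and $|L\sigma|\le Cd$. Let $\Theta$ be smooth and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. The function
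\[
F=\varphi-\varphi(\one)+M\Theta(H)
\]
is smooth on the closed simplex, and $LF=L\varphi$. For large $M$, it is positive except for a nondegenerate zero at $\one$.

By the Morse lemma and a partition of unity $\chi_1^2+\chi_2^2=1$, we can write $F$ as a finite sum $\sum_k\phi_k^2$, with $\phi_k$ smooth and $\phi_k(\one)=0$. Approximate each $\phi_k$ in $C^2$ by a polynomial in $\sigma$ that vanishes at $\one$. This polynomial has the form $h/S^N$, where $h$ is a polynomial in $X$ of degree at most $N$. For small $t$, both $S^N\pm th$ are normalized posynomials, with average $S^N$. Their gap, multiplied by $2/t^2$, is
\[
-t^{-2}\ln\big(1-t^2h^2/S^{2N}\big),
\]
which tends to $(h/S^N)^2$ in $C^2$ as $t\to0$.

Hence some $J\in\K$ is within any given $\epsilon'>0$ of $F$ in $C^2$ on the simplex. Both functions are critical at $\one$, so $|LJ-LF|\le C\epsilon'|\sigma-\one|\,|L\sigma|\le C\epsilon'\omega$.
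\end{proof}

\subsection{Assembly}

\begin{proof}[Proof of Theorem~\ref{thm-odd}]
We construct an admissible $g$ and a $W\in\K$ that satisfy (a)--(c). Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\underline{Step 1: Decrease at large biomass.} Let $W_1=\sum_i(n-i)w_i\Psi(X_i)+\sum_i\ell_iJ_i$. With $\ell_0=\ell_{n+1}=0$,
\[
LW_1=-\sum_{i<n}w_i\beta_i(X_i-1)(X_{i+1}-1)-\sum_{j=1}^n(\ell_{j+1}\alpha_{j+1}-\ell_{j-1}\beta_{j-1})(X_j-1)+O(1).
\]
Take $\ell_1,\dots,\ell_n>0$ increasing so fast that the linear terms in $X_1,\dots,X_{n-1}$ have negative coefficients. After scaling $W_1$, we get $LW_1\le AZ-3\Xi$ for some $A$ and all large $S$. Lemma~\ref{lem-outer} with $\theta=1$ yields $G_1=\ln g_1$ and $K_1>1$ such that
\begin{equation}\label{E1}
\E_1:=\E[G_1,W_1]\le-\Xi\qquad\text{on }\{P\le\sqrt S,\ S\ge K_1\}.
\end{equation}
For $S\le K_1$ we have $\E_1\le Cd^2$.

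\underline{Step 2: Reduction to $(Y-1)^2$.} We use the familiar device of integrating an output along trajectories. Let $\Phi_t$ be the flow of \eqref{chain} with $U=1$ on $[0,\infty)^n$. It is complete, and it changes $\ln S$ by at most $C|t|$. Let $\psi=\chi(S/K')(Y-1)^2$, where $K'$ bounds $S\circ\Phi_t$ for $S\le K_1$ and $0\le t\le1$. Put
\[
\varphi_1=-\int_0^1(1-t)\,\psi\circ\Phi_t\,dt,\qquad \mathcal I=\int_0^1\psi\circ\Phi_t\,dt .
\]
Then $\varphi_1$ is smooth and compactly supported, $D\varphi_1(\one)=0$, and $L\varphi_1=\psi-\mathcal I$.

We claim that $\mathcal I\ge cd^2$ on the compact set $\M\cap\{S\le K_1\}$. If $\mathcal I=0$ at one of its points, then $Y\equiv1$ along the trajectory, so $Z$ is constant. If $X_i\equiv1$ for an even $i$ and $X_{i+1}$ is constant, then $f_i=0$ makes $X_{i-1}$ constant. This constant is positive on $\M$, so $f_{i-1}=0$ and $X_{i-2}\equiv1$. By descent, all even-numbered populations equal $1$ and $f=0$. The differences $X_j-1$, $j$ odd, then have a common sign, and $P=1$ forces $X=\one$. The same descent for the linearized flow shows that the Hessian of $\mathcal I$ at $\one$ is positive definite on the tangent space of $\M$. This proves the claim.

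With \eqref{E1}, a large $M$ therefore gives
\begin{equation}\label{step2}
\E_1+ML\varphi_1\le M\psi-c\,\omega\qquad\text{on }\{P=1\}.
\end{equation}

\underline{Step 3: Dissipation of $(Y-1)^2$.} Let
\[
\lambda=w_{n-1},\qquad q=1+\lambda Y+Z,\qquad \bar q=1+\lambda+Z,\qquad G_0=\ln\frac q{2+\lambda}.
\]
The function $W_*=\bar q\ln\bar q-\bar q-(Z-1)\ln q$ is critical at $\one$, and
\begin{equation}\label{exact}
\E[G_0,W_*]=-\mathcal D,\qquad \mathcal D=Z(Y-1)\ln(q/\bar q)\ge0 .
\end{equation}
Writing $W_*=(2+\lambda)\ln q-\bar q-\bar q\ln(q/\bar q)$ shows that $W_*=O(S)$.

At large biomass we replace $W_*$ by
\[
W_0=\sum_{i\le n-2}w_i\Psi(X_i)+\lambda J_{n-1}+\mu J_n\in\K .
\]
Since $LH=0$, we have $LW_0=-Lq-(\mu-1)Y+O(1)$. By \eqref{tail}, $-Lq\le Z+CY$. For large $\mu$, therefore,
\begin{equation}\label{E0}
LW_0\le Z+C,\qquad \E_0:=\E[G_0,W_0]=-(2+\lambda Y)\frac{Lq}q-(\mu-1)Y+O(1)\le C .
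\end{equation}
Consider
\[
\Delta=W_*+H-W_0=W_*+\lambda\big(\Psi(Y)-J_{n-1}\big)+\Psi(Z)-\mu J_n .
\]
It is critical at $\one$ and smooth on $\{X\ge0,\ Z>0\}$. It is $O(S)$ on $\M$, where $Z\ge cS^{-C}$. Let $\chi_\tau=\chi(\tau^{-1}\ln S)$ and $\varphi_0=\chi_\tau\Delta$. Since $|L\chi_\tau|\le C/\tau$, on $\{P=1\}$ we get
\begin{equation}\label{step3}
\E_0+L\varphi_0=-\chi_\tau\mathcal D+(1-\chi_\tau)\E_0+\Delta L\chi_\tau
\le-\chi_\tau\mathcal D+C(1+S/\tau)\,1_{\{S\ge e^\tau\}} .
\end{equation}
By compactness, there is a positive integer $k$ with $k\mathcal D\ge M\psi$ on $\M$. Next take $\tau$ so large that $\chi_\tau=1$ on the support of $\psi$, and that $k$ times the last term of \eqref{step3} is at most half of the term $c\,\omega$ in \eqref{step2}.

The function $\varphi=\chi\big((\ln P)^2\big)(M\varphi_1+k\varphi_0)$ is smooth and compactly supported on $[0,\infty)^n$, and it is critical at $\one$. Take $J$ from Lemma~\ref{lem-gap}(ii) with a small $\epsilon$, and set
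\[
\hat G=G_1+kG_0,\qquad W=W_1+kW_0+J\in\K .
\]
By \eqref{step2} and \eqref{step3}, $\E[\hat G,W]\le-c\,\omega$ on $\{P=1\}$. Beyond the support of $\varphi$ we have $|LJ|\le\epsilon\,\omega$, so Step 1 and \eqref{E0} give (b) and the rest of (c). The posynomial $\hat g=e^{\hat G}$ is admissible. However, we only know that $-C\le LG_0\le CS$, so (a) is still missing.

\underline{Step 4: Bounding the growth rate.} Apply Lemma~\ref{lem-outer} again, with $A$ and $\theta=c/2$ taken from (b) for $W$, and with $N$ so large that the resulting $g_2=e^{G_2}$ satisfies $S\hat g\le Cg_2$. Then $\E[G_2,W]\le-c\,\omega$ on some set $\{P\le\sqrt S,\ S\ge K_2\}$, $K_2>1$. For $0<\nu<1/2$, let $g=(1-\nu)\hat g+\nu g_2$. Then
\[
LG=(1-\pi)L\hat G+\pi LG_2,\qquad \pi=\nu g_2/g .
\]
For $S\ge K_2$, $\E[G,W]$ is a convex combination of two quantities obeying the bound in (c). For $S\le K_2$, it differs from $\E[\hat G,W]$ by at most $C\nu d^2$. So (c) holds for a small $\nu$. With this $\nu$ fixed, $1-\pi\le C/S$, and (a) holds too.

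\underline{Step 5: Return to Volterra sums.} Let $N$ bound the degrees of the gaps in $W$. For a positive integer $l$, replace $(g,W)$ by $(g^lS^N,lW)$. This preserves (a) and (b), and turns $\E$ into $l\E+N(Z-1)L\ln S$. Since $|(Z-1)L\ln S|\le C\omega$, (c) is preserved for large $l$.

Let $\Lambda$ be $2$ plus the sum of the coefficients of the gaps in the new $W$. By \eqref{gap} with $R=g/P^{1/\eta}$, the bracket in \eqref{ansatz} is a Volterra sum. Apply Lemma~\ref{lem-ratio} with $\eta=\eta_0\delta$. Nothing in $V$ other than $\eta$ depends on $\delta$.
\end{proof}

\section{Bonus: Seven-Term CLF for Three Species}\label{sec-bonus}

The CLF of Theorem~\ref{thm-odd} involves an approximation step and is not in closed form. For
\begin{equation}\label{three}
\dot X=(1-Y)X,\qquad \dot Y=(X-Z)Y,\qquad \dot Z=(Y-U)Z,
\end{equation}
Lemma~\ref{lem-ratio} can be checked on a formula. Here $P=XZ$.

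\begin{theorem}\label{thm-three}
For every small enough $\epsilon>0$ there is $\eta_0\in(0,1)$ with the following property. For $\delta\in(0,1)$ and $0<\eta\le\eta_0\delta$, with $Q=(XZ)^{-1/\eta}$, the function
\begin{align}
V={}&\Psi(X)+\Big(1-\frac\eta4\Big)\Psi(Y)+\Big(1-\frac\eta2\Big)\Psi(Z)\nonumber\\
&+\eta\,\frac{1+\epsilon}2\big[\Psi(QY)+\Psi(QZ)\big]+\eta\,\epsilon^2\big[\Psi(Q)+\Psi(QX^2)\big]\label{seven}
\end{align}
is a strict CLF for \eqref{three} on $[1-\delta,1+\delta]$, with the feedback \eqref{fb}.
\end{theorem}

\begin{proof}
Clearly $V\ge H/2$. Put $b=(1+\epsilon)/2$, $\Lambda=1+\epsilon+2\epsilon^2$, and $q=b(Y+Z)+\epsilon^2(1+X^2)$. Then \eqref{seven} is \eqref{ansatz} with $g=q/\Lambda$ and $W=\Lambda G-T$, where
\[
T=b\ln(YZ)+2\epsilon^2\ln X+\tfrac14\Psi(Y)+\tfrac12\Psi(Z).
\]
We have $DW(\one)=0$, $\E=(Z+\Lambda-1)LG-LT$, and
\begin{align*}
LG&=\frac{b(XY-Z)+2\epsilon^2X^2(1-Y)}q,\\
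LT&=\frac{X+XY+YZ-3Z}4+\frac\epsilon2(X-Z)+\Big(\frac\epsilon2-2\epsilon^2\Big)(Y-1).
\end{align*}
Since $bX-2\epsilon^2X^2$ is bounded above, so is $LG$. Also, $-LG\le1+C\min(Y,X^2)\le1+C(XY)^{2/3}$. This gives (a), and (b) follows from the formula for $LT$.

For (c), we use $LG\le X+(2\epsilon^2X^2-bZ)/q$ and $\epsilon^2X^2Z/q\le\min(Z,X^2)\le1+XZ$. For small $\epsilon$, with $C$ independent of $\epsilon$, they give
\[
\E\le C(1+XZ)-\frac{X+XY+YZ}8-\frac\epsilon4Y+Z\Big(\frac45-\frac Y8-\frac{bZ}q\Big).
\]
The last term is at most $C(1+XZ)-Z/5$. This is immediate if $Y\ge8$ or $X\ge1$, and otherwise follows from $bZ^2/q\ge Z-C$. Hence
\[
\E\le C(1+XZ)-\frac{(1+Y)(X+Z)}8-\frac\epsilon4Y .
\]
This proves (c) on $\{P\le\sqrt S,\ S\ge K\}$ for large $K$. On $\M$ we have $X+Z\ge2$, so it also proves (c) on $\M\cap\{S\ge K_0\}$, with $K_0$ independent of $\epsilon$.

On the compact set $\M\cap\{S\le K_0\}$, $\E$ depends smoothly on $\epsilon\ge0$ and always vanishes to second order at $\one$. It therefore suffices to show $\E\le-cd^2$ there for $\epsilon=0$. With $\epsilon=0$ and $X=1/Z$,
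\[
-4Z(Y+Z)\,\E=(1+Z^2)\big(Y-\sqrt Z\big)^2+Y(1+Z)(Z-1)^2+2Y\sqrt Z\big(\sqrt Z-1\big)\big(Z^{3/2}-1\big).
\]
On $\{Y\ge0,\ Z>0\}$, the right side is positive except for a nondegenerate zero at $Y=Z=1$.
\end{proof}

The only denominator in \eqref{seven} is a power of $XZ$. It takes over the role played by the prey in the ratio $Y/X$ of \cite{K1}.

\section{Conclusions}

For the chains \eqref{chain} with a positive floor and a finite ceiling on removal, the existence of a strict Volterra-sum CLF does not depend on the coefficients or on the width of the input range.

{\bf Even Chains.} The obstruction has two parts.
\begin{itemize}
\item \underline{Step 1.} On a ray where all lower species are momentarily at rest, the top predator outgrows the harvest. A Volterra sum can decrease there only if it has a negative exponent.
\item \underline{Step 2.} The ceiling excludes negative exponents on odd-numbered species. The floor excludes them on the top predator, and then on all even-numbered species.
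\end{itemize}
More terms cannot help. A designer has to leave the class \eqref{sum}.

{\bf Odd Chains.} Volterra's integral $P$ responds to the input alone. This makes it a safe denominator, and one ratio built on it can absorb all the augmentations that strictness requires.

We have shown that monomial arguments suffice only for the chain \eqref{three}. Whether they suffice for every odd chain is left open. Our results do not cover negative weights in \eqref{sum}, or the simultaneous harvesting model of \cite{K1}.

\end{document}
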